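# A short proof of the uniform strong consistency of an estimator of a random Hurst function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a Moving Average Multifractional Process with Random Exponent. Its Hurst function $H(\cdot)$ is assumed to be adapted and continuous, to take its values in a deterministic compact subinterval of $(0,1)$, and to be Hölder of order $\gamma\in(0,1]$ on an interval $[-b,1]$ with $b>0$. Ayache and Bouly proved that an estimator built from local generalized quadratic variations of $X$ converges to $H(\cdot)$ almost surely and uniformly on $[0,1]$, at a polynomial rate. We give a short self-contained proof of their theorem. It rests on Itô's formula and the exponential martingale inequality, and needs no truncation, no conditioning and no Gaussian analysis. It also gives a sharper bound: for a mesh of order $1/N$ and windows of length $\theta_N$, the uniform error is almost surely $O\big((\theta_N^\gamma+(N\theta_N)^{-1/2})\log N\big)$, provided that this quantity tends to zero.

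**Key Words.** Multifractional processes, random Hurst function, quadratic variations, Itô's formula, exponential martingale inequality.

**Mathematics Subject Classification (2020).** 60G22, 62G05, 60G44.

## 1 Introduction and background

We work on a probability space $(\Omega,\mathcal F,\mathbb P)$ carrying a complete filtration $(\mathcal F_s)_{s\in\mathbb R}$ and a standard $(\mathcal F_s)$-Brownian Motion $\{B(s)\}_{s\in\mathbb R}$. For real numbers $x$ and $a$, the symbol $x_+^a$ stands for $x^a$ if $x>0$, and for $0$ otherwise. Integrating the kernel $(t-s)_+^{H-1/2}-(-s)_+^{H-1/2}$ against $dB(s)$ produces Fractional Brownian Motion, whose roughness is fixed at all points by the constant $H\in(0,1)$. Multifractional processes, introduced in [5, 12], let this roughness vary by turning $H$ into a function.

The article [2] proposed a model in which this function is random and depends on the integration variable. Let $\{H(s)\}_{s\in\mathbb R}$ be an adapted process with continuous paths such that, for two deterministic constants $\underline H$ and $\overline H$,

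$$0<\underline H\le H(s)\le\overline H<1,\quad\text{for all } s\in\mathbb R.\tag{1.1}$$

The Moving Average Multifractional Process with Random Exponent (MAMPRE), also called Itô multifractional Brownian Motion, is given on $[0,1]$ by the Itô integral

$$X(t):=\int_{-\infty}^{1}\Big((t-s)_+^{H(s)-1/2}-(-s)_+^{H(s)-1/2}\Big)\,dB(s).\tag{1.2}$$

Its local regularity is governed by $H(\cdot)$ (see [10]), so it is natural to try to recover $H(\cdot)$ from discrete observations of $X$. To this end we assume that

$$|H(s')-H(s'')|\le\rho\,|s'-s''|^\gamma,\quad\text{for all }(s',s'')\in[-b,1]^2,\tag{1.3}$$

where $b>0$ and $\gamma\in(0,1]$ are deterministic and $\rho$ is an almost surely finite random variable.

For Gaussian processes, estimation of a deterministic Hurst parameter or function through generalized quadratic variations is classical (see e.g. [7, 4, 6]). Ayache and Hamonier [3] obtained uniform strong consistency in a stable setting. For the random Hurst function of MAMPRE, uniform strong consistency with a polynomial rate is the main theorem of Ayache and Bouly [1, Theorem 2.2]. That theorem is stated with $b=1$, $\gamma<1$ and a deterministic $\rho$; the extension to any $b>0$ and to a random $\rho$ is indicated in [1, Remark 1.1]. More recently, Mies and Wilkens [11] reached the rate $N^{-\gamma/(2\gamma+1)}$, exactly or up to logarithms, for two related estimators. Their bounds are pointwise and in $L^p$ norms, and their covariance computations treat $H(\cdot)$ as deterministic.

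The difficulty with a random $H(\cdot)$ is that increments of $X$ near $t$ have to be normalized by $N^{H(t)}$. This factor is not known before time $t$, so it cannot be moved inside an Itô integral. In [1], the integrals are therefore truncated and $H(\cdot)$ is frozen at an earlier time. The two resulting errors are bounded by the Burkholder-Davis-Gundy inequality. The remaining term is shown to be a conditionally Gaussian quadratic form, which is then controlled through covariance estimates and the equivalence of moments in a Wiener chaos.

Our goal is to show that these steps can all be omitted. Itô's formula writes a sum of squared increments as a Lebesgue integral plus a martingale. One application of the Borel-Cantelli Lemma bounds every martingale involved in terms of its own random bracket. From then on $\omega$ is fixed, $H(t,\omega)$ is just a number, and only ordinary integrals remain to be estimated. The truncation parameter of [1] disappears together with the restrictions it puts on the rate, and a random $\rho$ needs no localization.

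**Remark 1.1** *The ingredients are not new taken separately. The estimator, the representation (3.2) and the last step of the proof come from [1]. Expanding squared increments by Itô's formula is standard for semimartingales (see [8]). So is the slicing of the values of a random bracket used in Lemma 4.2 (see e.g. [9]). The decay estimate in the proof of Lemma 3.2 is a variant of [1, Proposition 3.4]. Inequality (3.7) is a pathwise counterpart of [11, Lemma 3], which concerns second order increments. No result of [1] or [11] is used in our proofs.*

Section 2 recalls the estimator and states the result. Section 3 contains the estimates on kernels, which involve no probability. Section 4 contains the martingale argument, and Section 5 concludes.

## 2 Statement of the main result

Fix an integer $L\ge2$ and set $a_l:=(-1)^{L-l}\binom Ll$ for $0\le l\le L$. For integers $N>L$ and $0\le k\le N-L$, the generalized increments of $X$ are

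$$d_{N,k}:=\sum_{l=0}^La_l\,X\big((k+l)/N\big).$$

For a compact interval $I\subseteq[0,1]$, let $\nu_N(I):=\{k\in\{0,\dots,N-L\}:k/N\in I\}$. When the cardinality $|\nu_N(I)|$ is not zero, the generalized quadratic variation of $X$ on $I$ is

$$V_N(I):=|\nu_N(I)|^{-1}\sum_{k\in\nu_N(I)}d_{N,k}^2 .$$

**Definition 2.1** (see [1]) *Let $Q\ge2$ be an integer and let $\theta_N\in(0,1/2]$. Put $n_N:=\lfloor\theta_N^{-1}\rfloor-1$, and cover $[0,1]$ by the intervals*

$$\mathcal I_{N,n}:=[n\theta_N,(n+1)\theta_N]\ \text{ for }0\le n<n_N,\qquad\mathcal I_{N,n_N}:=[n_N\theta_N,1],$$

*whose lengths belong to $[\theta_N,2\theta_N)$. For each such interval $I$, set*

$$\widehat H_N^Q(I):=\min\Big\{\max\Big\{\log_{Q^2}\frac{V_N(I)}{V_{QN}(I)},\,0\Big\},\,1\Big\}.\tag{2.1}$$

*The estimator $\widetilde H^Q_{N,\theta_N}$ is the continuous function on $[0,1]$ which equals $\widehat H_N^Q(\mathcal I_{N,n})$ at the point $n\theta_N$ for $0\le n\le n_N$, is affine between consecutive such points, and is constant on $\mathcal I_{N,n_N}$.*

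The proof will show that, almost surely, (2.1) is well defined for all large $N$.

**Theorem 2.2** *Assume (1.1) and (1.3). Let $(\theta_N)_N$ be a sequence in $(0,1/2]$ such that*

$$\varepsilon_N:=\big(\theta_N^\gamma+(N\theta_N)^{-1/2}\big)\log N\xrightarrow[N\to+\infty]{}0.\tag{2.2}$$

*Then, almost surely, for every integer $Q\ge2$,*

$$\sup_{t\in[0,1]}\big|H(t)-\widetilde H^Q_{N,\theta_N}(t)\big|=O(\varepsilon_N).\tag{2.3}$$

*In particular, suppose that $\kappa'N^{-\mu'}\le\theta_N\le\kappa N^{-\mu}$ for all large $N$, where $\kappa,\kappa'>0$ and $0<\mu\le\mu'<1$. Then (2.2) holds and, almost surely, for every integer $Q\ge2$,*

$$\lim_{N\to+\infty}N^\beta\sup_{t\in[0,1]}\big|H(t)-\widetilde H^Q_{N,\theta_N}(t)\big|=0,\quad\text{for all }\beta<\min\Big\{\gamma\mu,\frac{1-\mu'}2\Big\}.\tag{2.4}$$

Theorem 2.2 contains [1, Theorem 2.2]. Indeed, the hypotheses of the latter imply ours, and its conclusion is the limit in (2.4) for

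$$0<\beta<\min\Big\{\gamma\mu,\ \frac{1-\mu'}2,\ \gamma(1-\delta),\ \delta(L-\overline H)+\underline H-\overline H\Big\},\tag{2.5}$$

where $(\overline H-\underline H)/(L-\overline H)<\delta<1$. The range in (2.4) can be strictly larger. For instance, if $L=2$, $\gamma=\underline H=0.1$ and $\overline H=0.9$, then (2.5) forces $\beta<1/40$, while (2.4) with $\mu=\mu'=5/6$ allows every $\beta<1/12$. In general, the choice $\theta_N=N^{-1/(2\gamma+1)}$ gives the rate $N^{-\gamma/(2\gamma+1)}\log N$.

Our main probabilistic tool is the classical exponential inequality for continuous martingales [13, Chapter IV, Exercise 3.16].

**Proposition 2.3** *Let $f$ be a progressively measurable process with $\mathbb E\int_{-\infty}^1f(s)^2ds<+\infty$. For the continuous martingale $M(x):=\int_{-\infty}^xf(s)\,dB(s)$, $x\le1$, write*

$$M^*:=\sup_{x\le1}|M(x)|\quad\text{and}\quad\langle M\rangle:=\int_{-\infty}^1f(s)^2\,ds.$$

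*Then, for all real numbers $\lambda,y>0$,*

$$\mathbb P\big(M^*>\lambda y\ \text{ and }\ \langle M\rangle\le y^2\big)\le2e^{-\lambda^2/2}.$$

**Proof of Proposition 2.3** For $a=\pm\lambda/y$, the process $\exp\big(aM(x)-\frac{a^2}2\int_{-\infty}^xf(s)^2ds\big)$ is a positive local martingale starting from $1$, hence a supermartingale. (The substitution $x=\log\tau$ brings the initial time to $0$.) On the event considered, one of these two processes exceeds $e^{\lambda^2/2}$. By the maximal inequality, each does so with probability at most $e^{-\lambda^2/2}$. ■

**Remark 2.4** *Conditions (1.1) and (1.3) are in force in all that follows. Since $|H(s)-H(t)|\le1$, after replacing $\rho$ by $\max\{\rho,b^{-\gamma}\}$ one has*

$$|H(s)-H(t)|\le\rho\,|s-t|^\gamma,\quad\text{for all }s\le1\text{ and }t\in[0,1].\tag{2.6}$$

*The letter $c$ denotes finite constants depending only on $L$, $\underline H$ and $\overline H$. The letter $C$, with or without an index, denotes finite quantities which may also depend on $\gamma$ and $\rho(\omega)$, but on nothing else.*

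## 3 Pathwise estimates for the kernels of generalized increments of $X$

For $u\in\mathbb R$ and $v\in[\underline H,\overline H]$, let

$$\Phi(u,v):=\sum_{l=0}^La_l\,(l-u)_+^{v-1/2}.\tag{3.1}$$

Since $\sum_la_l=0$, it follows from (1.2) that

$$d_{N,k}=\int_{-\infty}^1g_{N,k}(s)\,dB(s),\quad\text{where }g_{N,k}(s):=N^{1/2-H(s)}\,\Phi\big(Ns-k,H(s)\big).\tag{3.2}$$

One has $\Phi(u,v)=0$ for $u\ge L$, and $\Phi(u,v)=(L-u)^{v-1/2}$ for $L-1<u<L$. In particular,

$$\sigma^2(v):=\int_{\mathbb R}\Phi(u,v)^2\,du\ge\frac1{2v}\ge\frac12.\tag{3.3}$$

All the kernels will be controlled by the single deterministic function

$$\psi(u):=\sup_{v\in[\underline H,\overline H]}(1+|u|)^{1-v}\big(|\Phi(u,v)|+|\partial_v\Phi(u,v)|\big).\tag{3.4}$$

This is the content of the following lemma.

**Lemma 3.1** *Let $N>L$, $t\in[0,1]$, and let $r$ satisfy*

$$r\ge1/N\quad\text{and}\quad r^\gamma\log N\le1.\tag{3.5}$$

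*Then, for every $k\in\{0,\dots,N-L\}$ such that $|k/N-t|\le r$, one has*

$$|g_{N,k}(s)|\le C\,N^{1/2-H(t)}\,\psi(Ns-k),\quad\text{for all }s\le1,\tag{3.6}$$

*and*

$$\Big|N^{2H(t)}\int_{-\infty}^1g_{N,k}(s)^2\,ds-\sigma^2\big(H(t)\big)\Big|\le C\,r^\gamma\log N.\tag{3.7}$$

Before proving it, we record two integrability properties of $\psi$. Since $|\Phi(u,v)|\le\psi(u)$, the first one also shows that $\sigma^2(v)$ is finite.

**Lemma 3.2** *One has $\int_{\mathbb R}(1+|u|)\,\psi(u)^2du<+\infty$. Moreover, for every finite set $J\subset\mathbb Z$,*

$$\int_{\mathbb R}\Big(\sum_{k\in J}\psi(u-k)\Big)^2du\le c\,|J|.\tag{3.8}$$

**Proof of Lemma 3.2** The function $\psi$ vanishes on $[L,+\infty)$. It is square integrable on $[-1,L]$, because

$$x^{v-1/2}(1+|\log x|)\le c\,x^{(\underline H-1)/2},\quad\text{for }0<x\le L+1\text{ and }v\in[\underline H,\overline H].$$

For $u\le-1$, writing the $L$-th order difference (3.1) as an integral of the $L$-th derivative gives

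$$\Phi(u,v)=\Big(\prod_{j=0}^{L-1}\big(v-\tfrac12-j\big)\Big)\int_{[0,1]^L}\big(|u|+z_1+\dots+z_L\big)^{v-1/2-L}\,dz .$$

This formula and its derivative in $v$ show, as $L\ge2$, that

$$\psi(u)\le c\,|u|^{1/2-L}(1+\log|u|)\le c\,|u|^{-5/4},\quad\text{for }u\le-1.$$

The first assertion follows. These bounds also show that the $1$-periodic function $\Psi(u):=\sum_{j\in\mathbb Z}\psi(u-j)$ belongs to $L^2([0,1])$: on $[0,1]$ it is the sum of finitely many square integrable terms and of a uniformly bounded series. The integral in (3.8) is therefore at most

$$\sum_{k\in J}\int_{\mathbb R}\psi(u-k)\,\Psi(u)\,du=|J|\int_0^1\Psi(u)^2\,du=c\,|J|.\qquad■$$

**Proof of Lemma 3.1** Fix $s\le1$ and put $h:=H(t)$, $u:=Ns-k$ and $w:=1+|u|$. The function $F(v):=N^{h-v}\Phi(u,v)$ satisfies

$$F\big(H(s)\big)=N^{h-1/2}g_{N,k}(s)\quad\text{and}\quad F(h)=\Phi(u,h).$$

Let $v$ lie between $h$ and $H(s)$. Since $|s-t|\le r+|u|/N$, (2.6) yields

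$$|h-v|\le\rho\,\big(r+|u|/N\big)^\gamma.\tag{3.9}$$

We claim that

$$N^{h-v}\le C_0\,w^{1-v},\quad\text{where }C_0:=e^{\rho(1+1/\gamma)}.\tag{3.10}$$

If $w\ge N$, then $N^{h-v}\le N^{1-v}\le w^{1-v}$. If $w<N$, then (3.9), (3.5) and the inequality $x^\gamma\log(1/x)\le1/\gamma$ on $(0,1]$ give

$$(h-v)\log(N/w)\le\rho\,\big(r^\gamma\log N+(w/N)^\gamma\log(N/w)\big)\le\rho\,(1+1/\gamma),$$

so that $N^{h-v}\le C_0w^{h-v}\le C_0w^{1-v}$. This proves (3.10).

By (3.10), (3.4) and $\log N\ge1$, one has

$$|F(v)|\le C_0\,\psi(u)\quad\text{and}\quad|F'(v)|\le C_0\,\psi(u)\log N .$$

The first bound, taken at $v=H(s)$, is (3.6). Next, (3.9) and $1/N\le r$ imply $|h-H(s)|\le\rho(rw)^\gamma\le\rho r^\gamma w$. The mean value Theorem applied to $F^2$ thus gives

$$\big|N^{2h-1}g_{N,k}(s)^2-\Phi(u,h)^2\big|\le2C_0^2\,\rho\,r^\gamma(\log N)\,(1+|u|)\,\psi(u)^2 .$$

Integrate with respect to $du=N\,ds$ over $u\le N-k$, a range which contains $(-\infty,L]$. In view of Lemma 3.2, one obtains (3.7). ■

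## 4 Asymptotic behavior of the local quadratic variations

This section establishes the following uniform law of large numbers.

**Lemma 4.1** *Almost surely, there is a finite $N_1$ with the following property. For all $N\ge N_1$, all $t\in[0,1]$, all $r$ satisfying (3.5), and every compact interval $I\subseteq[0,1]\cap[t-r,t+r]$ such that $\nu_N(I)\ne\emptyset$,*

$$\Big|N^{2H(t)}\,V_N(I)-\sigma^2\big(H(t)\big)\Big|\le C\,\big(r^\gamma+|\nu_N(I)|^{-1/2}\big)\log N.\tag{4.1}$$

For $0\le k\le N-L$, for each non-empty set $J\subseteq\{0,\dots,N-L\}$ of consecutive integers, and for $x\le1$, let

$$Z_{N,k}(x):=\int_{-\infty}^xg_{N,k}(s)\,dB(s)\quad\text{and}\quad Y_{N,J}(x):=\int_{-\infty}^x\sum_{k\in J}Z_{N,k}(s)\,g_{N,k}(s)\,dB(s).$$

These martingales are of the type considered in Proposition 2.3. Indeed, $|g_{N,k}(s)|$ is bounded by the deterministic square integrable function $N^{1/2}\psi(Ns-k)$, and Doob's inequality then gives $\mathbb E\big((Z_{N,k}^*)^2\big)<+\infty$. For a given $N$ they form a family $\mathcal M_N$ with at most $N^2$ members.

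One has $d_{N,k}=Z_{N,k}(1)$. Applying Itô's formula to $Z_{N,k}^2$ on $[x,1]$, letting $x\to-\infty$ and summing over $k$, one gets

$$\sum_{k\in J}d_{N,k}^2=\sum_{k\in J}\int_{-\infty}^1g_{N,k}(s)^2\,ds+2\,Y_{N,J}(1).\tag{4.2}$$

The first term on the right is described by (3.7). The second is handled by the next lemma. That lemma holds for all $y$ simultaneously, so $y$ may be chosen as a function of $\omega$.

**Lemma 4.2** *Almost surely, for all large enough $N$, every $M\in\mathcal M_N$ and every $y\in[2^{-N},2^N]$ satisfy*

$$\langle M\rangle\le y^2\ \Longrightarrow\ M^*\le8\,y\sqrt{\log N}.\tag{4.3}$$

**Proof of Lemma 4.2** Let $A_N$ be the event that, for some $M\in\mathcal M_N$ and some integer $j$ with $|j|\le N$, one has both $\langle M\rangle\le4^j$ and $M^*>4\cdot2^j\sqrt{\log N}$. Proposition 2.3, with $\lambda=4\sqrt{\log N}$, gives

$$\mathbb P(A_N)\le N^2\,(2N+1)\cdot2N^{-8}.$$

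By the Borel-Cantelli Lemma, almost surely only finitely many $A_N$ occur. Outside $A_N$, (4.3) follows by choosing $j$ such that $y\le2^j<2y$. ■

**Proof of Lemma 4.1** Fix $\omega$ in the event of probability $1$ on which $\rho$ is finite, the countably many identities (4.2) hold, and the conclusion of Lemma 4.2 holds. Put $h:=H(t)$ and $J:=\nu_N(I)$. Lemma 3.1 applies to every $k\in J$. By (3.6), the substitution $u=Ns$ and (3.8), there is $C_1\ge1$ such that

$$\int_{-\infty}^1\Big(\sum_{k\in J'}|g_{N,k}(s)|\Big)^2ds\le C_1^2\,N^{-2h}\,|J'|,\quad\text{for every }J'\subseteq J.\tag{4.4}$$

Choose $N_1>L$, independently of $t$, $r$ and $I$, so that for all $N\ge N_1$ the implication (4.3) is valid and $[N^{-2},8C_1^2N]\subseteq[2^{-N},2^N]$. We use (4.3) twice, each time with a value of $y$ in $[N^{-2},8C_1^2N]$.

First, (4.4) with $J'=\{k\}$ reads $\langle Z_{N,k}\rangle\le(C_1N^{-h})^2$. Hence

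$$Z_{N,k}^*\le8\,C_1N^{-h}\sqrt{\log N},\quad\text{for all }k\in J.$$

Second, this bound and (4.4) with $J'=J$ give

$$\langle Y_{N,J}\rangle\le\max_{k\in J}\,(Z_{N,k}^*)^2\int_{-\infty}^1\Big(\sum_{k\in J}|g_{N,k}(s)|\Big)^2ds\le\Big(8\,C_1^2N^{-2h}\sqrt{|J|\log N}\Big)^2.$$

Hence

$$|Y_{N,J}(1)|\le64\,C_1^2\,N^{-2h}\,|J|^{1/2}\log N.\tag{4.5}$$

Multiplying (4.2) by $N^{2h}/|J|$ and using (3.7) and (4.5), one obtains (4.1). ■

## 5 End of the proof of Theorem 2.2

Fix $\omega$ for which the conclusion of Lemma 4.1 holds, and fix an integer $Q\ge2$. Let $t\in[0,1]$. By Definition 2.1, $\widetilde H^Q_{N,\theta_N}(t)$ is a convex combination of at most two numbers $\widehat H^Q_N(I)$, where each interval $I$ has length at least $\theta_N$ and is contained in $[t-3\theta_N,t+3\theta_N]$. It is therefore enough to bound $|\widehat H_N^Q(I)-H(t)|$ for such an interval. Below, the threshold implicit in "$N$ large" depends neither on $t$ nor on $I$.

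Condition (2.2) implies that $N\theta_N\to+\infty$ and $\theta_N^\gamma\log N\to0$. Thus, for $N$ large and $N'\in\{N,QN\}$, the number $r:=3\theta_N$ satisfies (3.5) with $N'$ in place of $N$. Moreover,

$$\log N'\le2\log N\quad\text{and}\quad|\nu_{N'}(I)|\ge N'\theta_N-L-1\ge N\theta_N/2 .$$

Lemma 4.1 and (3.3) then give

$$V_{N'}(I)=(N')^{-2H(t)}\,\sigma^2\big(H(t)\big)\,(1+\eta_{N'}),\quad\text{with }|\eta_{N'}|\le C_2\,\varepsilon_N .$$

For $N$ large one has $C_2\varepsilon_N\le1/2$. Both variations are then positive, and

$$\Big|\log_{Q^2}\frac{V_N(I)}{V_{QN}(I)}-H(t)\Big|=\frac{\big|\log(1+\eta_N)-\log(1+\eta_{QN})\big|}{2\log Q}\le\frac{2C_2\,\varepsilon_N}{\log Q}.$$

Since $H(t)\in[0,1]$, the projection onto $[0,1]$ in (2.1) does not increase this error. This proves (2.3).

Finally, if $\kappa'N^{-\mu'}\le\theta_N\le\kappa N^{-\mu}$ for $N$ large, then $\varepsilon_N=O\big((N^{-\gamma\mu}+N^{-(1-\mu')/2})\log N\big)$. So (2.2) holds, and (2.4) follows from (2.3). ■
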